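# Bayesian Active Learning with Abstentions: Near-Optimality Independent of the Pool Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian pool-based active learning in which the labeler may withhold labels and every query is charged. Suppose the classifier belongs to a class of VC dimension $d$ and the unknown abstention rate is at most $1-p$ everywhere. We give an algorithm that comes within $\epsilon$ of the classification error of the best $N$-query policy that is told all abstentions in advance. It uses $\tilde O(dN/(p\epsilon^2))$ queries, whatever the pool size, the number of hypotheses, or the complexity of the abstention model. The factor $d/p$ is necessary up to logarithms. A second algorithm learns the classifier exactly from a labeler with an unknown blind spot. As a special case, it approximates the optimal decision tree within $O(d\log N)$ in polynomial time, where $N$ is the optimal depth. The classical guarantee for a pool of size $m$ is $O(d\log m)$.

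## 1. Introduction

We study active learning from a labeler who may decline to answer. An abstention uses up a query, and asking again does not help. Two situations motivate the problem.

*Lost labels:* Responses are dropped at random, at a rate that varies over the pool in an unknown and possibly complicated way.

*Blind spots:* The labeler never answers in some unknown region. The region may depend on the classifier, for example by following its decision boundary.

Nguyen et al. [1] gave two greedy algorithms for the Bayesian version of this problem, with $(1-1/e)$ guarantees for a joint version space utility. That utility rewards information about the labeler as well as information about the labels. The question behind their work therefore remains: how many queries does an efficient learner need to classify as well as an optimal one?

The standard answers lose a factor of $\log n$, where $n$ is the number of possible response vectors. For a class of VC dimension $d$ this factor is $O(d\log m)$. It grows with the pool size $m$, although active learning is meant for pools much larger than the budget. With random abstentions, $n$ is exponential in $m$.

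The growth with $m$ does occur for both rules of [1]. Take $m=2^j$, with $m-1$ ordered examples whose labels are known and a blind spot that is a uniformly random initial segment of them. The last example is always answered, has an independent label equal to 1 with probability $1/4$, and is the only test example. Here $d=2$ and one query suffices. Both rules first spend $\log_2m$ queries locating the blind spot.

We remove this dependence on the pool size with two algorithms.

The first has an *average-case guarantee* for classification error. It competes with a clairvoyant policy that knows which labels will be lost, at a budget overhead of $\tilde O(d/p)$ for fixed accuracy. The prior on abstention rates bounded by $1-p$ is arbitrary. A lower bound shows that no learner can do substantially better, even with unlimited computation.

The second has a *worst-case guarantee* for learning the classifier exactly under blind spots, together with a guarantee on its expected cost. Its overhead is $O(d\log N)$. When $N$ is polylogarithmic in $m$, this is $O(d\log\log m)$. To our knowledge the result is new even without abstentions.

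Both algorithms round the same linear program. Labels are noiseless throughout, so our results do not cover the probabilistic label models that [1] also allows.

## 2. Related Work

Logarithmic guarantees for greedy active learning were proved in [2, 3]. The factor $O(\log n)$ is known for optimal decision trees with arbitrary priors [4], and simultaneously for expected and worst-case cost [5, 6]. Analogous bounds hold when only an equivalence class must be determined [5, 7], or a submodular goal must be covered [8]. For uniform priors, Li et al. [9] obtained $O(\log n/\log\mathrm{OPT})$ and showed that this is tight for greedy. For halfspaces, Gonen et al. [10] obtained a factor that depends on the dimension and the margin. We make no margin assumption.

Persistent random abstentions go back to Angluin and Slonim [11]. Yan et al. [12] studied abstentions that become more frequent near the boundary, and Setoudehtazangi and McLachlan [13] studied informative abstention through Fisher information. These works do not compare with the optimal policy on an arbitrary finite pool.

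The closest algorithmic result is the $O(d\log\mathrm{OPT})$ approximation for hitting set [14, 15]. Theorem 5.3 extends it to adaptive policies.

Our proofs use several earlier ideas. Querying where two sampled hypotheses disagree is query by committee [16]. We use posterior sampling as in [17], and we bound entropy by Sauer's lemma as in [18]. The pair constraints of our program resemble the classical adversary bound [19]. The analysis of the second algorithm was suggested by results on empirical risk minimization with smoothed data [20]. The new ingredients are a constraint on triples of scenarios and the two ways of rounding it.

## 3. Pool-Based Active Learning with Abstention Feedbacks

Let $\mathcal X$ be a pool of $m$ examples. Let $\mathcal U$ be a finite test set with distribution $\nu$. It may equal $\mathcal X$.

A *scenario* $\theta$ consists of a classifier $f_\theta:\mathcal X\cup\mathcal U\to\{0,1\}$ and a blind spot $b_\theta\subseteq\mathcal X$. Its response $\theta(x)$ is "?" if $x\in b_\theta$ and $f_\theta(x)$ otherwise. We are given a list $\Theta$ of $n$ scenarios and an arbitrary prior $q$ on it.

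Let $d\ge1$ be an integer bounding the sum of the VC dimensions, on $\mathcal X$, of the classifiers and of the blind spots. Let $\Pi(t)$ be the largest number of response vectors on a set of at most $t$ examples. Sauer's lemma and Vandermonde's identity give

$$\Pi(t)\le\sum_{i\le d}\binom{2t}{i}\le(2et/d)^d\qquad(t\ge d).\tag{1}$$

For halfspace classifiers and blind spots in fixed dimension, $d$ is constant and $n$ is polynomial in $m+|\mathcal U|$.

Independently of $\theta$, an *erasure pattern* $k\in\{0,1\}^{\mathcal X}$ is drawn. A query at $x$ returns nothing if $k(x)=1$ and returns $\theta(x)$ otherwise. We assume that, for every $x$,

$$\Pr\big[k(x)=0\ \big|\ (k(x'))_{x'\ne x}\big]\ge p>0.\tag{2}$$

This holds when a rate function $r:\mathcal X\to[0,1-p]$ is drawn from any prior and each $x$ is then erased independently with probability $r(x)$.

Without blind spots, this is the rate model of [1] with deterministic classifiers. Without erasures, it allows any joint prior on labelings and abstention patterns. If both are present, we assume that the learner can tell them apart.

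A policy queries examples adaptively and outputs a predictor $g$. Its *risk* is $\Pr[g(u)\ne f_\theta(u)]$, where $u\sim\nu$. Let $R_N^*$ be the least risk of a policy that is told $k$ in advance and makes at most $N$ queries. No ordinary $N$-query policy has risk below $R_N^*$.

## 4. A Linear Relaxation of Policy Trees

For nonnegative vectors $v,w$ indexed by $\mathcal X$, write $\|v\|=\sum_xv(x)$ and let $v\wedge w$ be the coordinatewise minimum. For scenarios $\alpha,\beta$, let

$$D_{\alpha\beta}=\{x\in\mathcal X:\alpha(x)\ne\beta(x)\}.$$

Fix $k$ and $N$. The program has three kinds of variables, all in $[0,1]$:

- $y_\theta(x)$ represents querying $x$ in scenario $\theta$.
- $s_{\alpha\beta}(x)$ represents the runs for $\alpha$ and $\beta$ parting at $x$.
- $a_\theta(u)$ represents the prediction for $u$ in scenario $\theta$.

The vectors $y$ and $s$ vanish on erased examples. For all $\alpha,\beta,\theta\in\Theta$ and $u\in\mathcal U$, we require

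$$\|y_\theta\|\le N,\tag{P1}$$

$$s_{\alpha\beta}\le y_\beta,\qquad\|s_{\alpha\beta}\|\le1,\qquad s_{\alpha\beta}=0\text{ outside }D_{\alpha\beta},\tag{P2}$$

$$\|s_{\alpha\beta}\wedge y_\theta\|+\|s_{\alpha\theta}\wedge y_\beta\|\ge\|s_{\alpha\beta}\|,\tag{P3}$$

$$|a_\alpha(u)-a_\beta(u)|\le\|s_{\alpha\beta}\|.\tag{P4}$$

The *value* of a solution is

$$\sum_\theta q(\theta)\sum_u\nu(u)\,|a_\theta(u)-f_\theta(u)|.$$

With auxiliary variables for the minima, minimizing the value is a linear program of polynomial size.

Constraint (P3) is what makes rounding possible. It implies that an example separating two guessed scenarios is often queried in the true scenario too.

**Lemma 4.1.** *Every deterministic policy tree of depth at most $N$ on the unerased examples gives a feasible solution. Its value is the risk of the tree, and $\|y_\theta\|$ is the number of distinct examples queried in scenario $\theta$.*

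## 5. Algorithms with Theoretical Guarantees

The proofs of Lemma 4.1 and of the results below are in the Appendix.

### 5.1. The Average-case Algorithm

For each pattern $k$, let $(y^k,s^k,a^k)$ be the optimal solution returned by a fixed deterministic solver. Set

$$T=\lceil4N/\epsilon\rceil,\qquad L=1+\lfloor\log_2T\rfloor,$$

and let $B\ge d$ be the least integer such that

$$\eta:=\frac{d\ln(2eBT/d)}{pB}\le\frac{\epsilon}{4L}.\tag{3}$$

If $2^j$ is the largest power of two dividing $t$, put $I_t=\{t-2^j+1,\dots,t\}$.

**Algorithm 1.** In each round $t=1,\dots,T$:

1. Draw two scenarios $\alpha_t,\beta_t$ independently from the current posterior.
2. Repeat the following $B|I_t|$ times:
   - Draw $i$ uniformly from $I_t$, and draw $k'$ from the current posterior on erasure patterns.
   - Select $x$ with probability $s^{k'}_{\alpha_i\beta_i}(x)$ and query it. With the remaining probability, do nothing.

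At the end, output the Bayes predictor.

The algorithm cannot query the separators for the true pattern, so it queries those for sampled patterns. The VC bound shows that these nearly determine the responses at the true separators. Revisiting old pairs through the intervals $I_t$ keeps the remaining uncertainty from accumulating.

**Near-optimality Guarantee.**

**Theorem 5.1.** *For every $N\ge1$ and $\epsilon\in(0,1)$, Algorithm 1 has risk at most $R_N^*+\epsilon$. It always makes at most*

$$O\!\left(\frac{dN}{p\epsilon^2}\log^3\frac{2N}{p\epsilon}\right)$$

*queries. Each step takes polynomial time, given one sample from the posterior on $k$.*

The required sampling is immediate for a finite list of rate functions. One can also replace the program by any deterministic algorithm that is told $k$, using Lemma 4.1. The guarantee is then relative to that algorithm's risk.

If computation is ignored, no model of the abstention rate is needed.

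**Corollary 5.2.** *Fix $\Theta,q,\nu,N,p,\epsilon$. A single randomized policy achieves the budget and risk bounds of Theorem 5.1 for every law of $k$ satisfying (2). In particular, it does so for every rate function bounded by $1-p$.*

### 5.2. The Worst-case Algorithm

Now suppose there are no erasures. Call the restriction of $f_\theta$ to $\mathcal U$ the *target* of $\theta$. A policy is *exact* if it outputs the correct target in every scenario. It need not identify the blind spot.

Let $C_{\rm worst}$ and $C_{\rm avg}$ be the maximum and expected numbers of queries of a policy. Let $C^*_{\rm avg}$ be the least expected cost of an exact policy. Assume there are at least two targets and that some exact policy has $C_{\rm worst}\le N$.

Take constraints (P1)–(P4) with budget $2N$, fix $a_\theta(u)=f_\theta(u)$, and minimize $\sum_\theta q(\theta)\|y_\theta\|$. By (P2) and (P4), $s_{\alpha\beta}$ is a probability distribution whenever $\alpha$ and $\beta$ have different targets.

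**Algorithm 2.** Let $V$ be the set of scenarios consistent with the responses so far. While $V$ contains two different targets:

1. Find a distribution $\lambda$ on ordered pairs in $V$ with different targets such that
$$\mathbb E_{(\alpha,\beta)\sim\lambda}\|s_{\alpha\beta}\wedge y_\theta\|\ge\tfrac14\qquad\text{for every }\theta\in V.\tag{4}$$
2. Draw $(\alpha,\beta)\sim\lambda$, draw $x\sim s_{\alpha\beta}$, and query $x$.

We show that $\lambda$ exists, so it can be found by linear programming. Making these random choices on every branch produces a deterministic policy tree.

**Near-optimality Guarantee.**

**Theorem 5.3.** *Let $\kappa=\min\{d\log(2N),\log n\}$. Algorithm 2 constructs an exact policy tree in polynomial time. With probability at least $1/2$, this tree satisfies both*

$$C_{\rm worst}=O(\kappa N+\log n),\qquad C_{\rm avg}=O(\kappa)\,C^*_{\rm avg}.$$

The algorithm does not use $d$, and all values $N\le m$ can be tried.

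In the optimal decision tree problem all targets are distinct, so $N\ge\log_3n$ and the additive term is absorbed. We obtain a simultaneous $O(d\log(2N))$ approximation for depth and expected depth, under any prior.

## 6. Lower Bounds

### 6.1. The Cost of Not Knowing the Abstentions

The factor $d/p$ in Theorem 5.1 is needed even for a known, constant abstention rate.

**Theorem 6.1.** *There are constants $c,C>0$ with the following property. Let $0<p\le1/2$, $d\ge2$ and $d\ge C\log(d/p)$. There is an instance of VC dimension at most $d$, with no blind spots and independent erasures at rate $1-p$, such that:*

1. *$R_N^*\le0.01$ for some $N=O(\log d)$.*
2. *Every policy that is not told $k$ and makes at most $cd/(p\log(d/p))$ queries has risk at least $1/4$.*

### 6.2. The Cost of Efficient Computation

Theorem 5.3 contains hitting set. Given a family of nonempty subsets of $\mathcal X$, use their indicators as classifiers and add the zero classifier with prior mass $1/2$. Let one test example outside the pool distinguish the zero classifier from the rest.

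The queries of an exact policy on the zero classifier form a hitting set. Conversely, querying a hitting set is an exact policy. A factor $\rho$ for either cost therefore gives a factor at most $2\rho$ for hitting set.

Hitting set has no deterministic polynomial-time approximation within a computable function of the optimum alone, unless $\mathrm{FPT}=\mathrm W[1]$ [21]. Some parameter besides $N$, such as $d$, is thus required.

Set systems with pairwise intersections of size at most one have primal and dual VC dimension at most 2. Covering in such systems has no randomized polynomial-time approximation within a factor sublogarithmic in the number of elements, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(\sigma^{O(\log\log\sigma)})$, where $\sigma$ is the input length [22]. Under this assumption, $\log N$ cannot be replaced by $o(\log N)$ even for $d=2$.

## 7. Conclusion

For noiseless labels and fixed accuracy, the budget overhead of not knowing which labels will be lost is $d/p$ up to logarithmic factors. The bound does not depend on the pool size or on the complexity of the abstention model. The same relaxation gives an $O(d\log N)$ approximation for optimal decision trees. It remains open whether these guarantees extend to persistent label noise.

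## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

Let $y_\theta$ indicate the examples queried in scenario $\theta$, and let $a_\theta$ be the resulting predictor. Let $s_{\alpha\beta}$ indicate the example at which the runs for $\alpha$ and $\beta$ first receive different responses. Set it to zero if they reach the same leaf.

Constraints (P1), (P2) and (P4) are immediate, as is the value.

For (P3), suppose $\alpha$ and $\beta$ part at some node. If the run for $\theta$ reaches that node, the first term is 1. Otherwise $\theta$ parts from $\alpha$ at an earlier node. The run for $\beta$ also visits that earlier node, so the second term is 1. ∎

### A.2. Proof of Theorem 5.1

**Budget.** The intervals $I_t$ have at most $L$ different lengths, and intervals of equal length are disjoint. The algorithm therefore makes at most $BTL$ queries. Solving (3) gives

$$B=O\!\left(\frac{dL}{p\epsilon}\log\frac{2N}{p\epsilon}\right),$$

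which yields the stated budget. Also, repeatedly removing the lowest nonzero binary digit of $t$ partitions $\{1,\dots,t\}$ into at most $L$ intervals $I_{t'}$ with $t'\le t$.

**Posteriors.** From now on, $\theta$ and $k$ denote the true scenario and pattern. Let $\mathcal G$ be the learner's information at some moment, including its random draws. The observations impose separate conditions on $\theta$ and on $k$, so these remain independent given $\mathcal G$.

Let $H_{\mathcal G}(x)$ be the entropy, in nats, of the posterior law of $\theta(x)$. Conditioning on $k$ as well does not change that law. By concavity of entropy, for any later information $\mathcal G'$,

$$\mathbb E[H_{\mathcal G'}(x)\mid\mathcal G,k]\le H_{\mathcal G}(x).\tag{5}$$

Let $\mathcal G_t$ be the information after round $t$, and define

$$W_t=\sum_{i\le t}s^k_{\alpha_i\beta_i}.$$

**Step 1: little uncertainty remains on past separators.** We claim that

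$$\mathbb E\sum_xW_t(x)H_{\mathcal G_t}(x)\le L\eta.\tag{6}$$

Consider round $t$ and condition on the information available just after its pair is drawn. Put $Q=B|I_t|$. Let $H_j$ be the entropy function after $j$ steps of this round, and set

$$e_j=\frac1{|I_t|}\,\mathbb E\sum_{i\in I_t}\sum_xs^k_{\alpha_i\beta_i}(x)H_j(x).$$

By (5), $e_j$ is nonincreasing.

Let $x_{j+1}$ be the next selected example, with entropy taken to be zero if none is selected. The sampled pattern $k'$ has the same conditional law as $k$. Hence $e_j=\mathbb EH_j(x_{j+1})$.

A selected example is unerased under $k'$, so it has not been observed to be erased. By (2), it is unerased under $k$ with conditional probability at least $p$. Thus

$$p\sum_{j<Q}e_j\le\mathbb E\sum_{j<Q}\mathbf 1[k(x_{j+1})=0]\,H_j(x_{j+1}).\tag{7}$$

Within the round, the selections depend only on the pairs already drawn, the observed erasures, and fresh randomness. The whole sequence of selections and erasures is therefore conditionally independent of $\theta$.

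Condition on this sequence. By the chain rule, the expected sum on the right of (7) is the joint entropy of the responses at the unerased selections. This is at most $\ln\Pi(Q)\le\ln\Pi(BT)$.

It follows that $pQe_Q\le\ln\Pi(BT)$. By (1) and (3), $|I_t|e_Q\le\eta$. By (5), the same bound holds when the entropies are evaluated at any later time. Summing over the at most $L$ intervals that partition $\{1,\dots,t\}$ proves (6).

**Step 2: each round makes progress.** Define

$$\Psi_t=\|W_t\wedge y^k_\theta\|,\qquad h_t=\mathbb E\|s^k_{\alpha_{t+1}\beta_{t+1}}\|.$$

Then $\Psi_0=0$ and $\Psi_T\le N$.

Write $\alpha=\alpha_{t+1}$ and $\beta=\beta_{t+1}$. For nonnegative numbers $w,s,y$,

$$\min(w+s,y)-\min(w,y)\ge\min(s,y)-w.$$

Apply this on $D_{\alpha\beta}$, outside which $W_{t+1}=W_t$. We obtain

$$\Psi_{t+1}-\Psi_t\ge\|s^k_{\alpha\beta}\wedge y^k_\theta\|-\sum_{x\in D_{\alpha\beta}}W_t(x).\tag{8}$$

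Given $\mathcal G_t$ and $k$, the scenarios $\alpha,\beta,\theta$ are independent and identically distributed. The two terms on the left of (P3) therefore have equal expectations. So the first term on the right of (8) has expectation at least $h_t/2$.

If $\theta(x)$ has posterior probabilities $(\pi_o)$, then

$$\Pr[x\in D_{\alpha\beta}\mid\mathcal G_t,k]=\sum_o\pi_o(1-\pi_o)\le\sum_o\pi_o\ln(1/\pi_o)=H_{\mathcal G_t}(x).$$

By (6), the last sum in (8) has expectation at most $L\eta$. Summing (8) over $t<T$ gives

$$\frac1T\sum_{t<T}h_t\le\frac{2N}T+2L\eta\le\epsilon.$$

**Step 3: the risk.** Fix $t<T$ with $h_t\le\epsilon$, and again put $\alpha=\alpha_{t+1}$. Consider predicting 1 at $u$ with probability $a^k_\alpha(u)$. By (P4), the risk of this rule is at most

$$\mathbb E\sum_u\nu(u)|a^k_\theta(u)-f_\theta(u)|+\mathbb E\|s^k_{\alpha\theta}\|.$$

The first term is at most $R_N^*$, by Lemma 4.1 and the independence of $\theta$ and $k$. The second term equals $h_t$.

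Given $\mathcal G_t$, the pair $(k,\alpha)$ is independent of $\theta$. The Bayes predictor at time $t$ is therefore at least as good as this rule. Further observations cannot increase the Bayes risk, so the final risk is at most $R_N^*+\epsilon$. ∎

### A.3. Proof of Corollary 5.2

After clearing denominators, (2) is a finite set of linear inequalities in the law of $k$. The admissible laws thus form a polytope.

There are finitely many deterministic policies with budget $BTL$. For each of them, its risk minus $R_N^*$ is linear in the law of $k$. Theorem 5.1 shows that for every admissible law, some mixture of these policies makes this difference at most $\epsilon$. The minimax theorem gives one mixture that works for all admissible laws. ∎

### A.4. Proof of Theorem 5.3

We first prove a counting lemma.

**Lemma A.1.** *Let $S$ have $T$ elements, and let $\mathcal E$ be a family of at most $2^K$ subsets of $S$, where $K\ge1$ is an integer. Suppose a rule assigns to each sequence of distinct elements of $S$ a set in $\mathcal E$ disjoint from that sequence. Call an ordering $x_1,\dots,x_T$ of $S$ valid if each $x_t$ lies in the set $E_t$ assigned to $x_1,\dots,x_{t-1}$. Then there are at most $(16eK)^T$ valid orderings.*

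*Proof.* Fix a valid ordering. For $J\subseteq\{1,\dots,T\}$, put

$$C_t=E_t\setminus\bigcup_{i\in J,\ i>t}E_i.$$

Every later set avoids $x_t$, so $x_t\in C_t$.

Put each index in $J$ independently with probability $1/K$. For a fixed $x$, list the times $t$ at which $x\in E_t$. At the $j$-th such time from the end, $x\in C_t$ with probability $(1-1/K)^{j-1}$. Hence $\mathbb E\sum_t|C_t|\le KT$. Since $\mathbb E|J|=T/K$, some $J$ satisfies

$$K|J|+\frac1K\sum_t|C_t|\le2T.$$

Encode the ordering by this $J$, the sets $(E_i)_{i\in J}$, and the rank of each $x_t$ within $C_t$ under a fixed order on $S$. The ordering can be decoded from left to right: the prefix determines $E_t$, the stored sets then determine $C_t$, and the rank determines $x_t$.

There are at most $2^T$ choices for $J$ and at most $2^{K|J|}\le4^T$ choices for the stored sets. The ranks are $T$ positive integers with sum at most $2KT$, which allows $\binom{2KT}{T}\le(2eK)^T$ choices. Multiplying gives the bound. ∎

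**Step 1: the program is feasible and has small cost.** Run an exact policy of optimal expected cost for up to $N$ queries. If it has not finished, run an exact policy of depth at most $N$. The combination is exact, has depth at most $2N$, and has expected cost at most $2C^*_{\rm avg}$.

Write $N_\theta=\|y_\theta\|$ for the computed solution. By Lemma 4.1,

$$1\le N_\theta\le2N,\qquad\sum_\theta q(\theta)N_\theta\le2C^*_{\rm avg}.\tag{9}$$

The lower bound follows from (P2), because some scenario has a different target from $\theta$.

**Step 2: the distribution in (4) exists.** Fix $\alpha\in V$, and let $V_\alpha$ consist of the scenarios in $V$ with a different target. On $V_\alpha\times V_\alpha$ define

$$M(\beta,\theta)=\|s_{\alpha\beta}\wedge y_\theta\|.$$

By (P3), $M(\beta,\theta)+M(\theta,\beta)\ge1$. Hence $\mu^{\mathsf T}M\mu\ge1/2$ for every distribution $\mu$ on $V_\alpha$. By the minimax theorem, some distribution of $\beta$ has $\mathbb E_\beta M(\beta,\theta)\ge1/2$ for every $\theta\in V_\alpha$.

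Choose $\alpha,\alpha'\in V$ with different targets. Since $V=V_\alpha\cup V_{\alpha'}$, mixing the two resulting distributions of pairs equally gives (4).

Every query separates two members of $V$. The tree therefore has at most $n-1$ internal nodes and is built in polynomial time. It is exact by the stopping rule.

**Step 3: a tail bound in each scenario.** Fix the true scenario $\theta$ and write $y=y_\theta$. For the analysis, *mark* a step that draws $(\alpha,\beta)$ and queries $x$ with probability $\min\{1,y(x)/s_{\alpha\beta}(x)\}$.

By (4), each step is marked with probability at least $1/4$, given the past. Given the pair as well, the probability of querying $x$ and marking it is at most $y(x)\mathbf 1[x\in D_{\alpha\beta}]$. The set $D_{\alpha\beta}$ avoids all earlier queries, so the marked examples are distinct.

For a sequence $\mathbf x$, let $P(\mathbf x)$ be the probability that the list of marked examples begins with $\mathbf x$. Let $m_{\mathbf x}(D)$ be the expected number of steps that start with marked list exactly $\mathbf x$ and draw a pair with disagreement set $D$. The two probability bounds above give

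$$\sum_Dm_{\mathbf x}(D)\le4P(\mathbf x),\qquad P(\mathbf x,x)\le y(x)\sum_{D\ni x}m_{\mathbf x}(D).$$

Independently for each sequence $\mathbf x$, draw a set $E(\mathbf x)$ by choosing $D$ with probability $m_{\mathbf x}(D)/(4P(\mathbf x))$. Use the empty set with the remaining probability, and also when $P(\mathbf x)=0$. This set always avoids $\mathbf x$. By induction on $T$,

$$P(x_1,\dots,x_T)\le4^T\Big(\prod_ty(x_t)\Big)\Pr\big[x_t\in E(x_1,\dots,x_{t-1})\text{ for all }t\le T\big].$$

On a fixed $T$-element set $S$, the disagreement sets have at most $\Pi(T)^2$ distinct traces, including the empty one. Apply Lemma A.1 to each realization of the rule $\mathbf x\mapsto E(\mathbf x)\cap S$, with $K=1+\lceil2\log_2\Pi(T)\rceil$. Summing first over orderings and then over $S$ gives

$$\Pr[\text{at least }T\text{ marks}]\le(64eK)^T\sum_{|S|=T}\prod_{x\in S}y(x)\le(64eK)^T\frac{N_\theta^T}{T!}\le\left(\frac{64e^2KN_\theta}{T}\right)^T.$$

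We always have $K=O(\log n)$. For $T\ge d$, (1) also gives $K=O(d\log(2eT/d))$. Since $1\le N_\theta\le2N$, there is an absolute constant $C_0$ such that the probability above is at most $2^{-T}$ for every $T\ge C_0\kappa N_\theta$.

The probability that the run lasts $8T$ steps with fewer than $T$ marks is at most

$$\Pr[\mathrm{Bin}(8T,1/4)<T]\le e^{-T/4}.$$

Thus the number $Q_\theta$ of queries in scenario $\theta$ satisfies

$$\Pr[Q_\theta>8T]\le2e^{-T/4}\qquad\text{for all integers }T\ge C_0\kappa N_\theta.\tag{10}$$

**Step 4: the two guarantees.** Summing (10) gives $\mathbb EQ_\theta=O(\kappa N_\theta)$. By (9) and Markov's inequality, $C_{\rm avg}=O(\kappa)C^*_{\rm avg}$ with probability at least $3/4$.

Now take $T=\lceil2C_0\kappa N+4\ln(8n)\rceil$ in (10). A union bound over scenarios gives $C_{\rm worst}\le8T$ with probability at least $3/4$. Both guarantees therefore hold with probability at least $1/2$. ∎

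### A.5. Proof of Theorem 6.1

Let $N$ be the least integer with $p^{N-1}\le1/d$. Then $2\le N\le2+\log_2d$ and $p^{-N}<d/p^2$.

The pool consists of $M=\lceil5p^{-N}\rceil$ groups of $N$ examples, so $m=MN$. Put

$$j=\left\lfloor\frac{d-1}{\log_2(m+1)}\right\rfloor.$$

We have $\log m=O(\log(d/p))$. For sufficiently large $C$, it follows that $j=\Omega(d/\log(d/p))$.

Assign a vector $v_x\in\mathbb F_2^d$ to each example. Independently in each group, choose these vectors uniformly subject to their sum being the first unit vector $\mathbf e_1$.

If a nonempty set of examples contains no complete group, its vectors have a uniformly distributed sum. There are at most $(m+1)^j\le2^{d-1}$ sets of size at most $j$. By a union bound, we can fix the vectors so that the following holds: if a set of at most $j$ examples contains no complete group, its span excludes $\mathbf e_1$.

Draw $w$ uniformly from $\mathbb F_2^d$ and label $x$ by $\langle w,v_x\rangle$. The single test example has label $\langle w,\mathbf e_1\rangle$. There are at most $2^d$ classifiers, so the VC dimension is at most $d$.

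Some group is entirely unerased with probability at least $1-e^{-5}$. A clairvoyant policy queries such a group and adds its labels. Hence $R_N^*\le e^{-5}<0.01$.

Now consider an ordinary policy with $Q\le j/(4p)$ queries. It receives at most $j/4$ distinct labels in expectation, so it receives more than $j$ with probability at most $1/4$.

When the policy first queries a group, that group is entirely unerased with conditional probability $p^N$. It therefore obtains a complete group with probability at most $Qp^N\le j/(4d)\le1/4$.

With probability at least $1/2$, neither event occurs, and $\mathbf e_1$ lies outside the span of the labeled examples. Given the transcript, $w$ is uniform on the affine subspace consistent with the labels. The test label is then uniform, so the risk is at least $1/4$. ∎
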